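# How Per-Step Errors Accumulate in Chain-Rule Tabular Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generators of synthetic tables draw one column at a time from estimated conditional cumulative distribution functions (CDFs). This paper studies what a uniform error $\epsilon$ in each CDF, the type of guarantee established for the federated generator FITS, implies for a whole record with $D$ columns. We consider tables on the unit cube whose conditional densities are bounded below and whose conditional CDFs have bounded partial derivatives up to order two, with constants independent of $D$. For these tables and large $D$, the worst-case error in the probability of a box has exact order $\min\{1,D^{5/4}\epsilon\}$. Thus the errors do not compound exponentially, but their effect can greatly exceed their sum. In one example, rounding and interpolating the exact CDFs gives per-step errors that total $O(D^{-1/4})$, yet changes the law of the last column by a constant. The best possible post-processing has worst-case error of order $\min\{1,\sqrt{D\epsilon},D^{5/4}\epsilon\}$, and a coarse interpolation grid attains it. Under smoothness of order $s>1$, the critical exponent $5/4$ becomes $\max\{1,\frac12+\frac1{2s}+\frac1{2(s-1)}\}$, which exceeds one exactly when $s<(3+\sqrt5)/2$.

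## 1 Introduction

Synthetic tables allow analysts to work with data that cannot be pooled or released. A long-standing way to produce them is to factor the joint law by the chain rule and draw each column given the preceding ones (Rosenblatt, 1952; Nowok et al., 2016). Cao, Zhang and Bi (2026) recently developed a federated version, called FITS. It estimates each conditional CDF by local linear regression (Hall et al., 1999; Xie, 2023), interpolates the estimate on a grid, and inverts it. They prove uniform convergence of the estimate at each step, but do not bound the distance between the real and synthetic joint laws. Such a bound is not automatic, because every step is evaluated at values produced by earlier, imperfect steps.

Error propagation has been studied for transport maps, Markov chains and imitation learning. For the present problem, this literature leaves three issues open.

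(i) Coupling arguments give exponential bounds. Baptista et al. (2023) bound the distance between generated laws by the distance between the generating maps. The Lipschitz recursion that leads from conditional CDFs to these maps loses a factor exponential in the number of columns. A similar factor appears for learned dynamics (Asadi et al., 2018) unless the chain contracts (Rudolf and Schweizer, 2018). In deterministic control systems, exponential compounding does occur (Simchowitz et al., 2025).

(ii) Sharper bounds use other hypotheses. Foster et al. (2024) and Jiang et al. (2026) work in Hellinger distance, which a CDF error does not control. Closest in spirit are Block et al. (2023). They obtain polynomial bounds from Wasserstein-type errors, using a stabilizing controller and continuity of the learned policy in total variation.

(iii) To our knowledge, the correct growth rate for smooth conditional CDFs has not been identified. For independent columns the errors at most add up, and one might expect the same in general.

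We resolve these issues for tables on $[0,1]^D$ whose conditional densities are bounded below and whose conditional CDFs are smooth, uniformly over the columns. The contributions are of two kinds.

On the constructive side, we introduce a *frequency cascade*. This is a smooth table that converts small, rapidly oscillating errors in its first columns into a shift of its last column. It shows that the sum of the per-step errors does not control the joint error.

On the theoretical side, we prove that the cascade is extremal. Under the second-order smoothness used by Cao et al., the worst-case joint error has order $\min\{1,D^{5/4}\epsilon\}$, with no logarithmic gap. The upper bound allows arbitrary estimated CDFs and extends to regular mixed-type tables. We also determine the effect of an equally spaced grid, the best post-processing, and the critical exponent for every smoothness $s>1$.

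The lower bounds concern what can be deduced from per-step accuracy. Interpolation and rounding errors attain them. We do not claim that the sampling noise of local linear regression does.

Section 2 gives the setup, Section 3 the construction, and Section 4 the mixed-type model. Section 5 states the theorems and Section 6 concludes. The appendices contain the tools and the remaining proofs.

## 2 Background

Subsection 2.1 defines generators and their accuracy. Subsection 2.2 writes the joint error as a sum over columns.

### 2.1 Setup and notation

A *table* is a probability law $P$ on $[0,1]^D$. Write $x_{:j}=(x_1,\dots,x_j)$. Let $F_j(z\mid x_{:j-1})$ be the conditional CDF of $X_j$, and let $p_j=\partial_zF_j$.

A *generator* is a sequence of conditional CDFs $\widehat F_j(\cdot\mid x_{:j-1})$ of laws on $[0,1]$, Borel in the prefix and otherwise arbitrary. Sequential inverse sampling produces a record with law $\widehat P$ and expectation $\widehat{\mathbb E}$. The generator is *$\epsilon$-accurate* for $P$ if
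$$
\max_j\ \sup_{z,\,x_{:j-1}}\big|\widehat F_j(z\mid x_{:j-1})-F_j(z\mid x_{:j-1})\big|\le\epsilon .
$$
It is an *$L$-grid generator* if each $\widehat F_j(\cdot\mid x_{:j-1})$ has a density that is constant on each of $L$ equal cells of $[0,1]$. Linear interpolation on an equally spaced grid, with end values $0$ and $1$, produces such a generator.

We measure fidelity by the multivariate Kolmogorov distance
$$
\mathrm d(\widehat P,P)=\sup_R|\widehat P(R)-P(R)|,
$$
where $R=I_1\times\dots\times I_D$ ranges over products of intervals. Throughout, $\|\cdot\|$ is the $L^2[0,1]$ norm in the response $z$, and $\partial_j=\partial/\partial x_j$.

### 2.2 Chain-rule formulation of the joint error

Fix a box $R$. For a table $Q$ with conditional densities $q_k$, put
$$
u_j^Q(x_{:j})=\int_{I_{j+1}\times\dots\times I_D}\prod_{k>j}q_k(x_k\mid x_{:k-1})\,dx_{j+1}\cdots dx_D,
\qquad
g_j^Q=u_j^Q\prod_{k\le j}\mathbb I\{x_k\in I_k\}.
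$$
Then $g_0^Q=Q(R)$, $g_D^Q=\mathbb I_R$ and $g_{j-1}^Q=\int g_j^Qq_j\,dz$, where $z$ stands for the last argument. Telescoping, as in the simulation lemma of Kearns and Singh (2002), gives
$$
\widehat P(R)-Q(R)=\sum_{j=1}^D\widehat{\mathbb E}\Big[\int g_j^Q\,d(\widehat F_j-F_j)+\int g_j^Q\,(p_j-q_j)\,dz\Big].\tag{1}
$$

Let $\mathrm V(g)$ be the total variation of $g$ in its last argument, jumps included. An $\epsilon$-accurate generator satisfies
$$
\Big|\int g\,d(\widehat F_j-F_j)\Big|\le\epsilon\,\mathrm V(g).\tag{2}
$$
For monotone $g$, this follows by integrating over the superlevel sets, which are half-lines intersected with $[0,1]$. The Jordan decomposition gives the general case.

## 3 The Proposed Construction

Subsection 3.1 defines the frequency cascade, and Subsection 3.2 illustrates it. Subsection 3.3 gives a post-processing step that limits its effect.

### 3.1 The frequency cascade

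Fix $s>1$, which will be the order of smoothness, and set
$$
\beta=\frac1{2s}+\frac1{2(s-1)},\qquad r=\lceil4s\beta\rceil+1,\qquad n=\Big\lfloor\frac{D-1}{r}\Big\rfloor .
$$
Assume $n\ge2^{4s}$. Choose an integer $1\le\xi_1\le n^\beta$ and define $\xi_\ell=\lceil\xi_{\ell-1}^s/n\rceil$ for $2\le\ell\le r$. Then
$$
\xi_1\ge\dots\ge\xi_r=1,\qquad \xi_{\ell-1}^s\le n\xi_\ell,\qquad \xi_2^{\,s-1}\le2^{s-1}\sqrt n.\tag{3}
$$
The last inequality follows from $s\beta-1=1/(2(s-1))$. For the first assertion, note that $\xi^s/n\le\xi n^{-1/(2s)}$ whenever $\xi\le n^\beta$. Hence either $\xi_\ell=1$ or $\xi_\ell\le n^{-1/(4s)}\xi_{\ell-1}$, and $r-1$ steps reach $1$.

Divide the first $rn$ columns into $r$ consecutive blocks of size $n$. Put
$$
e_\xi(z)=\sin(2\pi\xi z),\qquad S_\ell=n^{-1/2}\sum_{j\in\text{block }\ell}e_{\xi_\ell}(x_j).
$$
For small $\kappa>0$ and $b\ge0$, the cascade $P_b$ has conditional densities
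$$
p_j(z\mid x_{:j-1})=
\begin{cases}
1+b\,e_{\xi_1}(z),& j\text{ in block }1,\\
1+\kappa n^{-1/2}\sin(S_{\ell-1})\,e_{\xi_\ell}(z),& j\text{ in block }\ell\ge2,\\
1,& rn<j<D,\\
1+\kappa\sin(S_r)\,e_1(z),& j=D.
\end{cases}
$$

**Proposition 3.1 (Transmission to the last column).** *Let $0<\kappa\le12^{-r/2}$ and $0\le b\le\kappa n^{-1/2}$. Let $\bar e$ satisfy*
$$
|\bar e|\le1,\qquad \bar e(1-z)=-\bar e(z)\text{ a.e.},\qquad\|\bar e\|^2\le\tfrac12,\qquad\int\bar e\,e_{\xi_1}\ge\tfrac13.\tag{4}
$$
*Suppose a generator draws the columns of block 1 independently from the density $1+b\bar e$, and its other conditional CDFs are uniformly within $\epsilon'$ of those of $P_0$. Then $P_0(X_D\le\frac12)=\frac12$, whereas*
$$
\widehat P(X_D\le\tfrac12)-\tfrac12\ \ge\ \pi^{-1}(\kappa/12)^r\sqrt n\,b-4r\sqrt n\,\xi_2\,\epsilon'.
$$

*Proof.* **One block.** Fix a block $\ell$ and write $e=e_{\xi_\ell}$. For $\ell\ge2$, take $\bar e=e$ in this step. For $|t|\le\kappa$, let $\nu^\ell_t$ be the law of $n^{-1/2}\sum_{i\le n}e(Z_i)$, where the $Z_i$ are independent with density $1+tn^{-1/2}\bar e$.

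The substitution $z\mapsto1-z$ shows that $\nu^\ell_{-t}$ is the reflection of $\nu^\ell_t$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{TV}(\nu^\ell_t,\nu^\ell_0)\le|t|/2,\qquad\mathrm{TV}(\nu^\ell_t,\nu^\ell_{t'})\le|t-t'|.
$$
Thus, if $f$ is odd and $|f|\le1$, the integral $\nu^\ell_t(f)$ is odd in $t$ and at most $|t|$ in absolute value.

By the same symmetry, $\nu^\ell_t(\sin)=\operatorname{Im}(\alpha_1+\mathrm it\alpha_2/n)^n$, where
$$
\alpha_1=\int\cos(e/\sqrt n)\in\Big[1-\frac1{4n},1\Big],\qquad
\alpha_2=\sqrt n\int\sin(e/\sqrt n)\,\bar e\in\Big[\frac14,1\Big].
$$
The bound on $\alpha_2$ uses $|\sqrt n\sin(e/\sqrt n)-e|\le1/(6n)$. The binomial theorem now gives
$$
|\nu^\ell_t(\sin)-\theta_\ell t|\le|t|^3,\qquad\theta_\ell=\alpha_1^{n-1}\alpha_2\ge\tfrac16 .
$$

**The cascade.** Let $Q$ be the table that agrees with the generator on block 1 and has the conditionals of $P_0$ elsewhere. Put $t_0=\sqrt n\,b$. Under $Q$, the variable $S_1$ has law $\nu^1_{t_0}$. Given the earlier blocks, $S_\ell$ has law $\nu^\ell_{\kappa\sin S_{\ell-1}}$.

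Let $\mu_\ell=\mathbb E_Q\sin S_\ell$, and let $\tau_\ell$ be the supremum of $|\mathbb E_Qf(S_\ell)|$ over odd $f$ with $|f|\le1$. The functions
$$
y\mapsto\nu^\ell_{\kappa\sin y}(f),\qquad y\mapsto\nu^\ell_{\kappa\sin y}(\sin)-\theta_\ell\kappa\sin y
$$
are odd, and are bounded by $\kappa$ and $\kappa^3$ respectively. Therefore
$$
\tau_\ell\le\kappa^{\ell-1}t_0,\qquad\mu_1\ge(\tfrac16-\kappa^2)t_0,\qquad\mu_\ell\ge\theta_\ell\kappa\mu_{\ell-1}-\kappa^3\tau_{\ell-1}.
$$
Since $\kappa^2\le12^{-r}$, induction gives $\mu_\ell\ge12^{-\ell}\kappa^{\ell-1}t_0$. Moreover, $Q(X_D\le\frac12)=\frac12+\kappa\mu_r/\pi$. When $b=0$ we have $\tau_r=0$, which proves the claim about $P_0$.

**The other errors.** Apply (1) with $P=Q$ and $R=\{x_D\le\frac12\}$. The terms from block 1 vanish. Given the first $\ell$ blocks, the $Q$-probability of $R$ is a function of $S_\ell$. This function is 1-Lipschitz, directly for $\ell=r$ and by the total variation bound for $\ell<r$.

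Columns within a block are conditionally independent, so for $j$ in block $\ell$,
$$
\mathrm V(g_j^Q)\le n^{-1/2}\,\mathrm V(e_{\xi_\ell})=4\xi_\ell/\sqrt n .
$$
The variation is $0$ for $rn<j<D$ and $1$ for $j=D$. By (2), $|\widehat P(R)-Q(R)|\le4r\sqrt n\,\xi_2\epsilon'$. ∎

### 3.2 An illustrative example

Take $s=2$, let $n$ be a fourth power, and let $\xi_1=n^{3/4}$ and $b=\kappa n^{-1/2}$. The waves have the following orders of magnitude.

| Block | Frequency | Size in the density | Size in the CDF |
|---|---|---|---|
| 1 (generator's error) | $n^{3/4}$ | $n^{-1/2}$ | $n^{-5/4}$ |
| 2 | $n^{1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| 3 and later | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |

A density perturbation of size $n^{-1/2}$ is just detectable from $n$ columns, so every block passes on a constant fraction of the signal. In block 2, the second derivative of the CDF has order $n^{-1}\cdot n=1$ in the response. In a covariate it has order $n^{-1}\cdot n^{-1/2}\cdot n^{3/2}=1$. Both smoothness constraints are therefore tight, and together they determine the exponent $5/4$.

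### 3.3 Grid coarsening

The following procedure discards errors of high frequency.

**Algorithm 1 (Chain-rule generation on a coarse grid).** *Input:* an $\epsilon$-accurate generator. Set $L=\lceil\epsilon^{-1/2}\rceil$. For $j=1,\dots,D$:

1. Evaluate $\widehat F_j(l/L\mid\hat x_{:j-1})$ for $l=1,\dots,L$, and assign the value $0$ to $z=0$.
2. Interpolate linearly and draw $\hat x_j$ by inversion.

This is the sampling step of FITS with a particular grid size. Theorem 5.3 shows that this size is optimal in the worst case.

## 4 Generalization to Mixed-Type Data

Following Cao et al. (2026), code a discrete column by consecutive integers, subtract an independent uniform variable, and rescale to $[0,1]$. The lifted conditional density of that column is constant on each category interval. Later conditionals depend on the column only through its category.

We call the lifted table *regular with constant $A$* if the following hold.

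1. Each discrete column has at most $A$ categories, and all conditional densities lie in $[1/A,A]$.
2. With the categories held fixed, the conditional CDF of each continuous column and the conditional density of each discrete column are $C^2$ in the continuous arguments. Their partial derivatives of order at most two are bounded by $A$.

A box in the original mixed space corresponds to a box in the lifted space. Bounds on $\mathrm d$ therefore also apply after the categories are recovered.

## 5 Theoretical Analysis

Subsection 5.1 states the assumptions, and Subsection 5.2 gives the sharp rate under second-order smoothness. Subsection 5.3 treats grids and post-processing. Subsection 5.4 treats general smoothness.

### 5.1 Assumptions

Fix $s>1$ and $A\ge2$.

**Assumption 1 (Conditional density).** For every $j$, $p_j\ge1/A$ on $[0,1]^j$.

**Assumption 2 (Conditional distribution).** For every $j$, all partial derivatives of $F_j$ of order at most $\lfloor s\rfloor$ are continuous on $[0,1]^j$ and bounded by $A$. If $s$ is not an integer, those of order $\lfloor s\rfloor$ change by at most $Ah^{s-\lfloor s\rfloor}$ when one argument changes by $h>0$.

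For $s=2$, Assumption 2 is the conditional smoothness assumption of Cao et al., with a bound common to all columns. Assumption 1 is a columnwise form of their lower bound on the covariate density.

Let $\mathcal P_s$ be the class of tables satisfying both assumptions, and define
$$
\Delta_s(D,\epsilon)=\sup\big\{\mathrm d(\widehat P,P):\ P\in\mathcal P_s,\ \text{the generator is }\epsilon\text{-accurate for }P\big\}.
$$
Unless stated otherwise, the positive constants $c,C,D_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $s$ and $A$.

**Proposition 5.1 (Regularity of the cascade).** *There is $\kappa=\kappa(s)\in(0,12^{-r/2}]$ such that $P_b\in\mathcal P_s$ whenever $0\le b\le\kappa\xi_1^{1-s}$. For $s=2$, these tables also satisfy $|\partial_z^2F_j|\le1$.*

We use this $\kappa$ from now on. The cascade has a positive $C^\infty$ density, so at every step it also satisfies both distributional assumptions of Cao et al.

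### 5.2 The sharp rate under second-order smoothness

**Theorem 5.1 (Error accumulation).** *For $D\ge D_0$ and $0<\epsilon\le1$,*
$$
c\min\{1,D^{5/4}\epsilon\}\ \le\ \Delta_2(D,\epsilon)\ \le\ C\min\{1,D^{5/4}\epsilon\}.
$$
*The upper bound holds for every $D$. The lower bound holds for the single event $\{X_D\le\frac12\}$.*

We outline the upper bound here and prove the theorem in Appendix B. The derivative $\partial_ju_j^P$ is controlled by a sum of at most $D$ bounded martingale differences. Hence $\mathrm V(g_j^P)\lesssim\sqrt D$, and (1) already gives $D^{3/2}\epsilon$.

Two further facts improve this. First, $g_j^P$ is a bounded martingale, so its typical increment is at most of order $D^{-1/2}$. Second, once response frequencies above $\sqrt D$ are removed, $\partial_j^2u_j$ is $O(D)$. A function of size $D^{-1/2}$ and curvature $D$ has slope at most of order $D^{1/4}$. The full proof must also handle the higher frequencies and the fact that (1) averages under $\widehat P$.

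**Corollary 5.1 (Mixed types and downstream losses).** *Let the generator be $\epsilon$-accurate for $P$.*

*(i) If $P$ is a mixed-type table that is regular with constant $A$, then $\mathrm d(\widehat P,P)\le CD^{5/4}\epsilon$.*

*(ii) If $P\in\mathcal P_2$ and $\psi\in C^2([0,1]^D)$ has all partial derivatives of orders zero to two bounded by one, then $|\widehat{\mathbb E}\psi-\mathbb E_P\psi|\le CD^{5/4}\epsilon$.*

**Remark 5.1.** These bounds are deterministic, so the same data may be used at every step. Whenever the final estimated CDFs are $O_p(\epsilon_M)$-accurate at sample size $M$, the synthetic law given the data is within $O_p(D^{5/4}\epsilon_M)$ of $P$.

### 5.3 Grids and optimal post-processing

The worst-case amplification arises from ordinary numerical operations, even when the CDFs are known exactly.

**Corollary 5.2 (Interpolation and rounding).** *Let $D\ge D_0$.*

*(i) For each integer $1\le L\le cD^{3/4}$, there is $P\in\mathcal P_2$ for which linear interpolation of the exact CDFs on $L$ equal cells is $L^{-2}$-accurate and changes $P(X_D\le\frac12)$ by at least $c\min\{1,\sqrt D/L\}$.*

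*(ii) There are $P\in\mathcal P_2$ and integers $L\asymp D^{3/4}$ and $T\asymp D^{5/4}$ with the following property. Round the exact CDF values at the points $l/L$ to the nearest multiple of $1/T$, with ties upward, and interpolate. The resulting generator is $CD^{-5/4}$-accurate and changes $P(X_D\le\frac12)$ by at least $c$.*

For $L\asymp D^{3/4}$, the error in (i) is of order $D^{5/4}L^{-2}$. In (ii), the per-step errors sum to $O(D^{-1/4})$.

**Theorem 5.2 (Effect of the grid).** *Let $D\ge D_0$ and $L^{-2}\le\epsilon\le1$. The supremum of $\mathrm d(\widehat P,P)$ over $P\in\mathcal P_2$ and $\epsilon$-accurate $L$-grid generators has order*
$$
\min\big\{1,\ \epsilon\sqrt D\,\min(L,D^{3/4})\big\}.
$$

A *post-processing rule* is any map $\Gamma$ from generators to laws on $[0,1]^D$. It may depend on $D$, $A$ and $\epsilon$, and it need not sample sequentially.

**Theorem 5.3 (Best use of per-step accuracy).** *For $D\ge D_0$ and $0<\epsilon\le1$,*
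$$
\inf_\Gamma\ \sup\ \mathrm d\big(\Gamma(\widehat F),P\big)\ \asymp\ \min\{1,\sqrt{D\epsilon},D^{5/4}\epsilon\},
$$
*where the supremum is over $P\in\mathcal P_2$ and generators $\widehat F$ that are $\epsilon$-accurate for $P$. Algorithm 1 attains this order.*

**Remark 5.2.** At $\epsilon=D^{-9/8}$, Algorithm 1 has error $O(D^{-1/16})$. Every grid with $L\ge D^{5/8}$ cells has worst-case error bounded away from zero. The second message in FITS has one entry per grid point, so a shorter message can give a better worst-case guarantee.

### 5.4 General smoothness

**Theorem 5.4 (Critical exponent).** *Let $s>1$ and*
$$
\gamma(s)=\max\Big\{1,\ \frac12+\frac1{2s}+\frac1{2(s-1)}\Big\}.
$$

*(i) For $D\ge D_0$ and $0<\epsilon\le1$, $\Delta_s(D,\epsilon)\ge c\min\{1,D^{\gamma(s)}\epsilon\}$.*

*(ii) If $0<\zeta\le1$ and $\epsilon\le D^{-\gamma(s)-\zeta}$, then $\Delta_s(D,\epsilon)\le C_\zeta D^{-\zeta\min(1,s-1)/2}$, where $C_\zeta$ depends only on $s$, $A$ and $\zeta$.*

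We have $\gamma(s)>1$ exactly when $s<(3+\sqrt5)/2\approx2.62$. Three derivatives therefore restore the exponent of independent columns, while two do not. Since $\gamma(s)\to\infty$ as $s\downarrow1$, no polynomial accuracy suffices if only first derivatives are bounded.

## 6 Conclusion

We have determined the joint guarantee that follows from uniform per-step accuracy. For tables on the cube with uniformly positive conditional densities and uniformly $C^2$ conditional CDFs, the worst-case error of inverse sampling tends to zero exactly when $\epsilon=o(D^{-5/4})$. A coarse grid relaxes this requirement to $\epsilon=o(D^{-1})$, and no post-processing can relax it further.

Several questions remain. For $s\ne2$ we have found the critical exponent, but not the exact order of the error. Conditional densities that may vanish are not covered. It would also be useful to know whether reordering the columns can always remove the superlinear growth.

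# Supplementary Materials

## A Useful tools

The first two lemmas are standard. Lemma A.2 is an instance of real interpolation (Bergh and Löfström, 1976). Lemma A.3 adapts the total-variance argument of reinforcement learning (Azar et al., 2013) to CDF errors.

**Lemma A.1.** *Let $Q,Q'$ have conditional densities $q_k,q_k'$, with $q_k'\ge1/(2A)$. For every prefix $x_{:j}$,*
$$
\mathrm{TV}\big(Q(\cdot\mid x_{:j}),Q'(\cdot\mid x_{:j})\big)^2\le A\,\mathbb E_Q\Big[\sum_{k>j}\|q_k-q_k'\|^2\ \Big|\ x_{:j}\Big].
$$

*Proof.* Combine Pinsker's inequality, the chain rule for KL divergence, and $\mathrm{KL}(q_k,q'_k)\le\int(q_k-q_k')^2/q_k'$. ∎

**Lemma A.2.** *Let $I$ be a bounded interval with $\lambda|I|\ge1$, let $v_0,\dots,v_m\in C^2(\bar I)$, and put $\lambda_i=2^i\lambda$. With an absolute constant $C$,*
$$
\Big\|\sum_iv_i'\Big\|_{L^2(I)}^2\le C\sum_i\Big(\lambda_i^2\|v_i\|_{L^2(I)}^2+\lambda_i^{-2}\|v_i''\|_{L^2(I)}^2\Big).
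$$

*Proof.* By scaling, assume $I=[0,1]$ and $\lambda\ge1$. There is an extension operator to $\mathbb R$ that is bounded on both $L^2$ and $H^2$ (Stein, 1970, Chapter VI). The extension $w_i$ of $v_i$ thus satisfies $\|w_i\|_{L^2(\mathbb R)}\le C\|v_i\|$ and $\|w_i''\|_{L^2(\mathbb R)}\le C(\|v_i\|+\|v_i''\|)$. By Cauchy–Schwarz, the Fourier transforms satisfy
$$
\Big|t\sum_i\widehat w_i(t)\Big|^2\le\Big(\sum_i\frac{t^2}{\lambda_i^2+\lambda_i^{-2}t^4}\Big)\sum_i(\lambda_i^2+\lambda_i^{-2}t^4)|\widehat w_i(t)|^2 .
$$
The first factor is at most $\sum_i\min(t^2/\lambda_i^2,\lambda_i^2/t^2)\le8/3$. Integrate in $t$, apply Plancherel's theorem, and use $\lambda_i\ge1$. ∎

**Lemma A.3.** *Let the generator be $\epsilon$-accurate for $P$. For $0\le j\le D$, let $H_j$ be a Borel map from $[0,1]^j$ to a fixed Euclidean space, with $|H_j|\le K$. Define*
$$
\bar H_j=\int H_jp_j\,dz,\qquad\sigma_j^2=\int|H_j-\bar H_j|^2p_j\,dz,\qquad\omega_j=\frac{\sigma_j}{\sqrt D}+\frac1D .
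$$
*If $|\bar H_j-H_{j-1}|+\epsilon\mathrm V(H_j)\le K\omega_j$ for every $j\ge1$ and every prefix, then $\sum_j\widehat{\mathbb E}\,\omega_j$ is bounded by a constant depending only on $K$.*

*Proof.* We have $\mathrm V(|H_j|^2)\le2K\mathrm V(H_j)$ and $\big||\bar H_j|^2-|H_{j-1}|^2\big|\le2K|\bar H_j-H_{j-1}|$. By (2),
$$
\int|H_j|^2\,d\widehat F_j\ \ge\ |H_{j-1}|^2+\sigma_j^2-2K^2\omega_j\ \ge\ |H_{j-1}|^2+\frac{\sigma_j^2}2-\frac{2K^4+2K^2}D .
$$
Taking $\widehat{\mathbb E}$ and summing gives $\sum_j\widehat{\mathbb E}\sigma_j^2\le4K^4+6K^2$. Finally, $\omega_j\le\sigma_j^2+2/D$. ∎

## B Proof of Theorem 5.1

### B.1 Setup and truncated tables

We begin with the upper bound, for which we may assume $D^{5/4}\epsilon\le1$. Let $m\ge0$ be the largest integer with $2^mD^{5/4}\epsilon\le1$. Then
$$
D^{5/4}\epsilon\le2^{-m}<2D^{5/4}\epsilon.\tag{5}
$$
For $0\le i\le m$, put $N_i=2^i\lceil A^4\sqrt D\rceil$. At each prefix, expand
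$$
p_k(z)=1+\sum_{l\ge1}c_l\sqrt2\cos(\pi lz),
$$
and let $p_k^i$ retain the terms with $l\le N_i$.

Integration by parts and Bessel's inequality give $\sum_l\pi^2l^2c_l^2\le\|\partial_zp_k\|^2\le A^2$. By Cauchy–Schwarz,
$$
\sup_z|p_k-p_k^i|\le\frac{A}{2\sqrt{N_i}}\le\frac1{2A}.
$$
Thus the $p_k^i$ are the conditional densities of a table $P^i$, and they are at least $1/(2A)$.

Another integration by parts gives $c_l=\pi l\,d_l$, where $d_l=\int(F_k(z)-z)\sqrt2\sin(\pi lz)\,dz$. Hence $c_l$ is $C^2$ in the prefix. For $j<k$, Bessel's inequality gives $\sum_l(\partial_jc_l)^2\le A^2$ and $\sum_l(\partial_j^2d_l)^2\le A^2$. Also,
$$
\sum_{i:N_i<l}4^i\le\frac{4l^2}{3N_0^2},\qquad\sum_{i:N_i\ge l}4^{-i}\le\frac{4N_0^2}{3l^2}.
$$
By Parseval's identity, at every prefix,
$$
\sum_i4^i\|p_k-p_k^i\|^2\lesssim\frac1D,\qquad\|\partial_jp_k^i\|\le A,\qquad\sum_i4^{-i}\|\partial_j^2p_k^i\|^2\lesssim D.\tag{6}
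$$

Let $t_j^i(x_{:j})$ be the total variation distance between the laws of the remaining columns under $P$ and $P^i$, given $x_{:j}$. Lemma A.1 with $Q=P$ and (6) yield
$$
\sum_i4^i(t_j^i)^2\lesssim1.\tag{7}
$$

Fix a box $R$. Write $u_j^i,g_j^i$ for the functions of Subsection 2.2 with $Q=P^i$, and set $u_j^{-1}=g_j^{-1}=0$. Define
$$
h_j^i=g_j^i-g_j^{i-1},\qquad H_j=(2^ih_j^i)_{0\le i\le m}.
$$
By (7), $|H_j|\lesssim1$. Let $\sigma_j$ and $\omega_j$ be as in Lemma A.3, so that $\sigma_j^2=\sum_i4^i\operatorname{Var}_{p_j}(h_j^i)$.

### B.2 Derivative bounds

Fix $j$, $i$ and $x_{:j}$. All expectations in this subsection are conditional on $x_{:j}$, and $\mathbb E^i$ refers to $P^i$. For $k>j$, put
$$
a_k=\partial_jp_k^i/p_k^i,\qquad a_k'=\partial_j^2p_k^i/p_k^i .
$$
Both sequences are martingale differences under $P^i$, because $\int p_k^i\,dz=1$. Differentiating the product in $u_j^i$ and using (6) gives
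$$
|\partial_ju_j^i|\le\mathbb E^i\Big|\sum_ka_k\Big|\lesssim\sqrt D.\tag{8}
$$
Differentiating twice gives
$$
|\partial_j^2u_j^i|\le\mathbb E^i\Big|\Big(\sum_ka_k\Big)^2-\sum_ka_k^2+\sum_ka_k'\Big|\lesssim D+(\mathbb E^iY_i)^{1/2},
\qquad Y_i=\sum_{k>j}\|\partial_j^2p_k^i\|^2 .
$$

By (6), $\sum_i4^{-i}Y_i\lesssim D^2$ pointwise. In particular each summand is $O(D^2)$, so a change of measure and (7) give
$$
4^{-i}\mathbb E^iY_i\le4^{-i}\mathbb E_PY_i+CD^22^{-i}.
$$
The expectations on the right are all under the same law. Summing over $i$ therefore gives
$$
\sum_i4^{-i}|\partial_j^2u_j^i|^2\lesssim D^2.\tag{9}
$$

### B.3 Variation bound

We claim that, at every prefix $x_{:j-1}$,
$$
W_j:=\max_{0\le i\le m}\mathrm V(g_j^i)\lesssim D^{3/4}\sigma_j+D^{1/4}=D^{5/4}\omega_j.\tag{10}
$$
If the prefix lies outside $I_1\times\dots\times I_{j-1}$, all $g_j^i$ vanish. Otherwise,
$$
\mathrm V(g_j^i)\le2+\int_{I_j}|\partial_ju_j^i|\,dz .
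$$
Put $\lambda=D^{3/4}$. If $|I_j|<1/\lambda$, the right side is $O(1)$ by (8).

If $|I_j|\ge1/\lambda$, let $v_i=u_j^i-u_j^{i-1}-\int h_j^ip_j\,dz$ on $I_j$. Assumption 1 and (9) give
$$
\sum_i4^i\|v_i\|_{L^2(I_j)}^2\le A\sigma_j^2,\qquad\sum_i4^{-i}\|v_i''\|_{L^2(I_j)}^2\lesssim D^2 .
$$
Each $u_j^i$ differs from $v_0+\dots+v_i$ by a constant. Lemma A.2 therefore gives $\|\partial_ju_j^i\|_{L^2(I_j)}\lesssim\lambda\sigma_j+D/\lambda$, which proves (10).

### B.4 Completion of the proof

Put
$$
\rho_j^i=\int g_j^i(p_j-p_j^i)\,dz=\int g_j^ip_j\,dz-g_{j-1}^i,\qquad\rho_j^{-1}=0 .
$$
Under $p_j$, the standard deviation of $g_j^i=h_j^0+\dots+h_j^i$ is at most $2\sigma_j$. Since $p_j-p_j^i$ integrates to zero, Cauchy–Schwarz gives $|\rho_j^i|\lesssim\sigma_j\|p_j-p_j^i\|$. By (6),
$$
\sum_i4^i(\rho_j^i)^2\lesssim\sigma_j^2/D\le\omega_j^2.\tag{11}
$$

The coordinates of $\bar H_j-H_{j-1}$ are $2^i(\rho_j^i-\rho_j^{i-1})$, so $|\bar H_j-H_{j-1}|\lesssim\omega_j$. By (5) and (10),
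$$
\epsilon\mathrm V(H_j)\le\epsilon\,2^{m+2}W_j\lesssim\omega_j .
$$
Lemma A.3 now gives $\sum_j\widehat{\mathbb E}\,\omega_j\lesssim1$.

Apply (1) with $Q=P^m$, followed by (2), (5), (10) and (11):
$$
|\widehat P(R)-P^m(R)|\le\sum_j\widehat{\mathbb E}\big[\epsilon W_j+|\rho_j^m|\big]\lesssim2^{-m}\sum_j\widehat{\mathbb E}\,\omega_j\lesssim2^{-m}.
$$
By (7), $|P^m(R)-P(R)|\lesssim2^{-m}$ as well. The upper bound follows from (5).

For the lower bound, we argue for any $s>1$. Take
$$
\xi_1=\lfloor n^\beta\rfloor,\qquad b=\min\{\epsilon\xi_1,\kappa n^{-1/2}\}.
$$
The table $P_0$ belongs to $\mathcal P_s$ by Proposition 5.1. The CDFs of $P_b$ differ from those of $P_0$ by at most $b/(\pi\xi_1)\le\epsilon$, so they form an $\epsilon$-accurate generator. Proposition 3.1, with $\bar e=e_{\xi_1}$ and $\epsilon'=0$, gives
$$
P_b(X_D\le\tfrac12)-P_0(X_D\le\tfrac12)\gtrsim\sqrt n\,b\gtrsim\min\{1,D^{1/2+\beta}\epsilon\}.\tag{12}
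$$
For $s=2$, the exponent is $5/4$. ∎

## C Other proofs in Section 5

### C.1 Proof of Proposition 5.1

Consider a column in block $\ell\ge2$, and write $\xi=\xi_{\ell-1}\ge\eta=\xi_\ell$. Its CDF is $z+G$, where
$$
G=\frac{\kappa}{2\pi\eta\sqrt n}\sin(S_{\ell-1})\,(1-\cos2\pi\eta z).
$$
Constants in this proof depend only on $s$. By the chain rule, a derivative of $\sin S_{\ell-1}$ of order $1\le a\le s+1$ is $O(\xi^an^{-1/2})$.

By (3), a derivative of $G$ of order $k\le s+1$ is therefore bounded as follows:

- by $C\kappa\eta^{k-1}n^{-1/2}\le C'\kappa\eta^{k-s}$ if it involves only $z$;
- by $C\kappa\xi^k/(n\eta)\le C\kappa\xi^{k-s}$ otherwise.

For $k\le s$, both bounds are $O(\kappa)$.

Changing one covariate by $h$ changes $\sin S_{\ell-1}$ by $O(n^{-1/2}\min(1,\xi h))$. Together with the preceding bounds, this shows that when any one argument changes by $h$, a derivative of order $k=\lfloor s\rfloor$ changes by at most
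$$
C\kappa\big\{\eta^{k-s}\min(1,\eta h)+\xi^{k-s}\min(1,\xi h)\big\}\le2C\kappa h^{s-k}.
$$

Block 1 is treated in the same way, using $b\le\kappa\xi_1^{1-s}$. For the last column, $\xi_r=1$, so all derivatives of $F_D-z$ of order at most $s+1$ are $O(\kappa)$. All densities lie in $[1-\kappa,1+\kappa]$. A sufficiently small $\kappa$ gives both claims. ∎

### C.2 Proof of Corollary 5.1

(i) Repeat Appendix B, setting $p_k^i=p_k$ for discrete $k$. The first estimate in (6) holds for every $k$. The other two hold whenever column $j$ is continuous, and they are used only to prove (10).

If column $j$ is discrete, $u_j^i$ takes values in $[0,1]$ and is constant on each of at most $A$ intervals. Thus $W_j\le A+1$, and (10) holds directly. The rest is unchanged.

(ii) Append to both the table and the generator a column with CDF $z+\frac12\psi(x)z(1-z)$. The enlarged table lies in $\mathcal P_2$. Under either law, the event $\{X_{D+1}\le\frac12\}$ has probability $\frac12$ plus one eighth of the mean of $\psi$. Apply Theorem 5.1. ∎

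### C.3 Proof of Corollary 5.2

(i) For $L\le n^{3/4}$, take $\xi_1=L$ and $b=\kappa\min\{1/L,n^{-1/2}\}$. Both $P_0$ and $P_b$ lie in $\mathcal P_2$. Their CDFs agree at every grid point and every prefix, so they have the same interpolant.

Since $|\partial_z^2F_j|\le1$, this interpolant is $1/(8L^2)$-accurate for both tables. By Proposition 3.1, the two tables differ on $\{X_D\le\frac12\}$ by at least $c\sqrt n\,b$. The interpolant errs by at least half of this amount for one of them.

(ii) Take $P=P_0$, $\xi_1=\lfloor n^{3/4}\rfloor$, $L=2\xi_1$ and $T=k\xi_1$, where $k$ is the smallest odd integer with $k\ge\pi\sqrt n/(2\kappa)$. Rounding preserves monotonicity and the end values. The generator is $\epsilon'$-accurate, with
$$
\epsilon'=\frac1{2T}+\frac1{8L^2}\lesssim D^{-5/4}.
$$

In block 1, the value $l/L$ is unchanged for even $l$ and is raised by $1/(2T)$ for odd $l$. The resulting density is $1+b\bar e$, where
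$$
\bar e=\frac2\pi\operatorname{sign}(e_{\xi_1}),\qquad b=\frac\pi{2k}.
$$
Here $\|\bar e\|^2=\int\bar e\,e_{\xi_1}=4/\pi^2$, so (4) holds. Also $\kappa/2\le\sqrt n\,b\le\kappa$ and $\xi_2\le2\sqrt n$. Proposition 3.1 gives an error of at least $c-CD^{-1/4}$. ∎

### C.4 Proof of Theorem 5.2

On each cell, the density of the generator is within $2\epsilon L$ of the cell average of $p_j$. It is therefore within
$$
2\epsilon L+A/L\lesssim\epsilon L
$$
of $p_j$. Lemma A.1 gives $\mathrm{TV}(\widehat P,P)\lesssim\epsilon L\sqrt D$. Together with Theorem 5.1, this proves the upper bound.

If $L\le\sqrt n$, the proof of Corollary 5.2(i) gives a constant lower bound. If $L>\sqrt n$, take
$$
\xi_1=\lfloor\min\{L/8,n^{3/4}\}\rfloor,\qquad b=\min\{\epsilon\xi_1,\kappa n^{-1/2}\}.
$$
Let the true table be $P_0$, and let the generator interpolate the CDFs of $P_b$. Its error is at most $b/(\pi\xi_1)\le\epsilon$ in block 1, and at most $\epsilon'=L^{-2}\le\epsilon$ elsewhere.

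In block 1 its density is $1+b\bar e$, where $\bar e$ is the cell average of $e_{\xi_1}$. Since $|e_{\xi_1}-\bar e|\le\pi\xi_1/L\le\pi/8$,
$$
\int\bar e\,e_{\xi_1}=\|\bar e\|^2=\tfrac12-\|e_{\xi_1}-\bar e\|^2\ge\tfrac12-(\pi/8)^2>\tfrac13 .
$$
The grid is symmetric about $\frac12$, so (4) holds.

From $\xi_2\le1+\xi_1^2/n$ we obtain both $\xi_2\epsilon'\le2/n$ and $\xi_2\epsilon'\le\epsilon\xi_1(\xi_1^{-1}+n^{-1/4})$. Hence $\xi_2\epsilon'\lesssim n^{-1/4}b$. For large $D$, Proposition 3.1 gives an error of at least $c\sqrt n\,b$, as required. ∎

### C.5 Proof of Theorem 5.3

Algorithm 1 produces conditional densities within $2\epsilon L+A/L\lesssim\sqrt\epsilon$ of the true ones. By Lemma A.1, its error is $O(\sqrt{D\epsilon})$. Its CDFs are $(\epsilon+A/(8L^2))$-accurate, so Theorem 5.1 also gives $O(D^{5/4}\epsilon)$.

For the lower bound, take
$$
\xi_1=\lfloor\min\{\epsilon^{-1/2},n^{3/4}\}\rfloor,\qquad b=\kappa\min\{\epsilon\xi_1,n^{-1/2}\}.
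$$
Then $b\xi_1\le\kappa$, so $P_0,P_b\in\mathcal P_2$. The CDFs of $P_0$ are $\epsilon$-accurate for both tables. On this input, any rule errs by at least $\frac12\mathrm d(P_0,P_b)$ for one of them. By Proposition 3.1,
$$
\mathrm d(P_0,P_b)\gtrsim\sqrt n\,b\gtrsim\min\{1,\sqrt{D\epsilon},D^{5/4}\epsilon\}.\qquad∎
$$

### C.6 Proof of Theorem 5.4

(i) Inequality (12) gives the exponent $\frac12+\beta$. For the exponent $1$, let $P$ be uniform and let the generator output $\min(U_j,1-\epsilon)$, with independent uniform $U_j$. It is $\epsilon$-accurate, and its error on $[0,1-\epsilon]^D$ is $1-(1-\epsilon)^D\gtrsim\min\{1,D\epsilon\}$.

(ii) Constants may now depend on $\zeta$, and we may assume that $D$ is large. Put $s'=\min(1,s-1)$ and
$$
\tau=D^{-s'\zeta/2},\qquad\lambda=D^{\gamma(s)-1/2+\zeta/2},\qquad N=\big\lceil D^{1/(2(s-1))+\zeta/2}\big\rceil .
$$
Since $\gamma(s)-\frac12=\max(\frac12,\beta)$ and $s\beta=1+\frac1{2(s-1)}$,
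$$
\max\{N^{1-s},\lambda^{-s'},D^{-1}\}\le\frac\tau{\sqrt D},\qquad N\lambda^{-s}\le\frac2D,\qquad\epsilon\lambda\sqrt D\le\tau.\tag{13}
$$

**Smoothing the response.** For a function $F$ on $[0,1]$, interpolate it on each of $N$ equal cells by a polynomial of degree $\lceil s\rceil$, at equally spaced nodes that include the endpoints. Let $\Lambda F$ be the derivative of the interpolant. Then $\int\Lambda F=F(1)-F(0)$. By scaling, $\sup|\Lambda F|\lesssim N\sup|F|$ on each cell. Subtracting a constant or a Taylor polynomial on each cell gives
$$
\|\Lambda F\|_\infty\lesssim\|F'\|_\infty,\qquad\|\Lambda F_k-p_k\|_\infty\lesssim N^{1-s}\le\tau/\sqrt D.\tag{14}
$$
For large $D$, the functions $q_k=\Lambda F_k$ are thus the conditional densities of a table $Q$. By Lemma A.1, $\mathrm{TV}(Q,P)\lesssim\tau$. Fix a box and write $u_j=u_j^Q$ and $g_j=g_j^Q$.

**Local polynomial approximation.** Fix $x_{:j-1}$, and let $x_j$ range over an interval $J$ of length $v/\lambda$, where $0<v\le1$. We claim that on $J$, the function $u_j$ is within $Cv^s/\sqrt D$ of a polynomial of bounded degree.

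Choose $y\in J$. For $k>j$, let $q_k^0$ be $q_k$ with $x_j=y$. Let $\tilde q_k$ result from applying $\Lambda$ to the Taylor polynomial of $F_k$ in $x_j$ at $y$, of degree $\lceil s\rceil-1$. Then $\tilde q_k$ is a polynomial in $x_j$ and integrates to one in $z$. By (13) and (14),
$$
|q_k-\tilde q_k|\lesssim N(v/\lambda)^s\lesssim\frac{v^s}D,\qquad
|\tilde q_k-q_k^0|\lesssim(v/\lambda)^{s'}+\frac{v^s}D\lesssim\frac{\tau v^{s'}}{\sqrt D}.
$$
For large $D$, all these densities are at least $1/(2A)$. By Lemma A.1, replacing every $q_k$ by $\tilde q_k$ changes $u_j$ by $O(v^s/\sqrt D)$.

Put $Y_k=(\tilde q_k-q_k^0)/q_k^0$. Then
$$
\prod_{k>j}\tilde q_k=\Big(\prod_{k>j}q_k^0\Big)\sum_{t\ge0}E_t,
$$
where $E_t$ is the elementary symmetric polynomial of degree $t$ in the $Y_k$. Under the density $\prod_{k>j}q_k^0$, the $Y_k$ are martingale differences. The terms of
$$
E_t=\sum_kY_k\,E_{t-1}(Y_{j+1},\dots,Y_{k-1})
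$$
are therefore orthogonal. By induction, $E_t$ has $L^2$ norm at most $(C\tau v^{s'})^t$ under this density.

Retain the terms with $t<t_*=\lceil\max\{s/s',1/(s'\zeta)\}\rceil$. Their integral over $I_{j+1}\times\dots\times I_D$ is a polynomial in $x_j$ of degree at most $st_*$. For large $D$, the other terms contribute at most $2(C\tau v^{s'})^{t_*}\lesssim v^s/\sqrt D$. This proves the claim.

**Variation bound.** Define $\sigma_j,\omega_j$ as in Lemma A.3 with $H_j=g_j$, and put $\bar g_j=\int g_jp_j\,dz$. If the prefix is outside the box or $|I_j|=0$, then $\mathrm V(g_j)\le2$.

Otherwise, cut $I_j$ into $\lceil\lambda|I_j|\rceil$ equal cells and bisect them repeatedly. After $i$ bisections there are at most $2^{i+1}\lambda$ cells. The claim gives a piecewise polynomial $\pi_i$ on these cells with $|u_j-\pi_i|\lesssim2^{-is}/\sqrt D$.

We use two consequences of norm equivalence for polynomials of bounded degree. The variation of a piecewise polynomial is at most a constant times the sum of its cellwise sup norms. Each such norm is at most a constant times the average absolute value on the cell. It follows that
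$$
\sum_{i\ge0}\mathrm V(\pi_{i+1}-\pi_i)\lesssim\frac\lambda{\sqrt D}\sum_{i\ge0}2^{i(1-s)}\lesssim\frac\lambda{\sqrt D}.
$$

If $|I_j|<1/\lambda$, there is one initial cell and $\mathrm V(\pi_0)\lesssim1$. Otherwise the initial cells have length at least $1/(2\lambda)$, and
$$
\mathrm V(\pi_0)\lesssim\lambda\int_{I_j}|\pi_0-\bar g_j|\lesssim\lambda(\sigma_j+D^{-1/2}).
$$
Variation is lower semicontinuous under uniform limits, and $\lambda\ge\sqrt D$. Hence, in all cases,
$$
\mathrm V(g_j)\lesssim\lambda(\sigma_j+D^{-1/2})=\lambda\sqrt D\,\omega_j .
$$

**Conclusion.** By (13) and (14),
$$
\epsilon\mathrm V(g_j)\lesssim\tau\omega_j,\qquad
|\bar g_j-g_{j-1}|=\Big|\int(g_j-\bar g_j)(p_j-q_j)\,dz\Big|\lesssim\tau\omega_j .
$$
Lemma A.3 gives $\sum_j\widehat{\mathbb E}\,\omega_j\lesssim1$. Then (1) and (2) give $|\widehat P(R)-Q(R)|\lesssim\tau$. Since $\mathrm{TV}(Q,P)\lesssim\tau$, the proof is complete. ∎
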